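# A Short Regret Analysis for Stochastically Partitioning Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the experts problem of Datta, Moharir, and Champati, in which the experts are the cells cut from a $d$-dimensional hypercube by i.i.d. points. Their main theorem states that AdaHedge-G has expected regret $O(\log(\log T)\sqrt{T\log T})$ and, with high probability, sample-path regret $O(\log T\sqrt{T\log T})$. We derive both statements from Markov's inequality and one identity: the factors by which cloning inflates the total weight have a product with mean $(T+1)^d$. The argument improves the sample-path bound to $O(\log(\log T)\sqrt{T\log T})$ in every dimension, which was left open. It also shows that one fixed learning rate gives Hedge-G regret $O(\sqrt{dT\log T})$ both in expectation and with high probability. We use two conditions on which the original proof also relies, and we show that the theorem is false if either is dropped. Without them, a one-line change to Hedge-G still attains all the claimed rates.

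## 1 INTRODUCTION

In decision-theoretic online learning [Freund and Schapire, 1997], a learner chooses a distribution over $N$ experts in each of $T$ rounds and pays the corresponding average of their losses. Its regret is the amount by which its total loss exceeds that of the best expert. The Hedge algorithm weights each expert exponentially in its past loss and has regret $O(\sqrt{T\log N})$. Gofer et al. [2013] extended the problem to *branching experts*, which may split into clones as time passes.

Datta et al. [2025] introduced a stochastic version of branching. Each round brings a random point of a hypercube, and the experts are the cells of the axis-parallel grid through the points seen so far. They proposed Hedge-G, in which a clone copies the weight of its parent, and AdaHedge-G, which restarts Hedge-G with increasing learning rates.

Copying multiplies the total weight in round $t$ by a random factor $1+Y_t$. Datta et al. bound $\log(1+Y_t)$ by $Y_t$ and then study the mean and the tail of $\sum_t Y_t$. We keep the product $\prod_t(1+Y_t)$ instead. Its mean can be computed exactly, and since the regret depends only on its logarithm, the mean is all we need.

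### 1.1 MOTIVATING APPLICATIONS

The setting models the online choice of thresholds on confidence scores. In out-of-distribution detection, a threshold determines which inputs go to a human [Vishwakarma et al., 2024]. In hierarchical inference, it determines which inputs a device sends to a larger model [Moothedath et al., 2024]. Thresholds lying between two consecutive observed scores have made identical decisions, so they form one expert until a new score separates them.

### 1.2 OUR CONTRIBUTIONS

The analysis of Datta et al. uses independent coordinates and losses that do not anticipate future points. These are conditions (A1) and (A2) of Section 3. We prove the following results.

– Under (A1) and (A2), AdaHedge-G has regret $O(\log(\log T)\sqrt{T\log T})$ in expectation and with probability at least $1-T^{-c}$, for every $d$ and every fixed $c>0$ (Theorem 5.2). This contains both parts of their Theorem 5.2 and answers their question about $d>1$. The proof dispenses with their count of shared hyperplanes, their auxiliary rank variables, their variance estimates, Bernstein's inequality, and the separate treatment of $d=1$.

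– Under the same conditions, Hedge-G with a single learning rate has regret $O(\sqrt{dT\log T})$ in both senses (Corollary 4.2.1). The trade-off they describe between the two guarantees is therefore a feature of their analysis only.

– Their model, read literally, imposes neither condition. In that generality their theorem is false (Proposition 6.3). However, if a parent's weight is divided among its children rather than copied, then the regret is $O(\sqrt{dT\log T})$ in both senses with neither condition (Theorem 6.1).

The whole proof of the main theorem is in Sections 4 and 5. Section 6 and the appendices concern only the removal of (A1) and (A2).

## 2 RELATED WORK

The setting, both algorithms, and the quantity $Y_t$ are due to Datta et al. [2025]. Theirs is the only earlier analysis of these algorithms that we know. Our deterministic bounds follow their adaptation of the potential argument of Freund and Schapire [1997] and their decomposition into segments. What we replace is the probabilistic part.

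Gofer et al. [2013] share a parent's weight among its clones and bound the regret through the branching along the path to the best expert. Theorem 6.1 combines that idea with the binary search tree martingale of Jabbour-Hattab [2001]; see also Chauvin et al. [2005]. Mourtada and Maillard [2017] consider growing sets of experts in which newcomers have no parents.

Wu et al. [2023] study i.i.d. features with labels chosen in knowledge of the whole sample, and they also split mass equally along a tree. Wu and Szpankowski [2026] treat all VC classes using unequal splits. They multiply conditional expectations of size $1+O(1/t)$ and then apply the inequalities of Jensen and Markov. We use the same standard device, applied to the weights of Hedge-G and AdaHedge-G, which those works do not consider.

## 3 STOCHASTICALLY PARTITIONING EXPERTS SETTING

Let $T\ge3$, and let $X_1,\dots,X_T$ be i.i.d. points of a hypercube $\mathbb B\subset\mathbb R^d$ with an unknown law. As in Datta et al., ties in a coordinate have probability zero. The first $t$ points cut each axis into $t+1$ intervals. The products of these intervals form the set $\mathcal B_t$ of $(t+1)^d$ cells, or experts, which we label by their positions in the grid.

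The *children* of $i\in\mathcal B_{t-1}$ are the cells of $\mathcal B_t$ contained in it, so an uncut cell is its own only child. The number of children of $i=I_1\times\dots\times I_d$ is

$$c_t(i)=\prod_{r=1}^d\bigl(1+\mathbf 1\{X_t^r\in I_r\}\bigr),\tag{1}$$

where $X_t^r$ is the $r$th coordinate of $X_t$.

In round $t$, the learner sees $X_t$ and chooses a distribution $\boldsymbol p_t$ on $\mathcal B_t$. It then sees $\boldsymbol l_t\in[0,1]^{\mathcal B_t}$ and pays $\langle\boldsymbol p_t,\boldsymbol l_t\rangle$. Cells inherit past losses: for $i\in\mathcal B_T$, we write $l_t(i)$ for the loss of its ancestor in $\mathcal B_t$. The sample-path regret and the expected regret are

$$\hat R_T=\max_{i\in\mathcal B_T}\sum_{t=1}^T\bigl(\langle\boldsymbol p_t,\boldsymbol l_t\rangle-l_t(i)\bigr),\qquad R_T=\mathbb E[\hat R_T].$$

Asymptotic statements are for fixed $d$.

On a given axis, all $t!$ orders of the first $t$ points are equally likely. Each order of the first $t-1$ points has one extension for each of the $t$ intervals. Hence

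$$\mathbb P\bigl(X_t^r\text{ falls in the }j\text{th interval}\mid\text{order of }X_1^r,\dots,X_{t-1}^r\bigr)=\frac1t,\qquad 1\le j\le t.\tag{2}$$

Let $\mathcal F_t$ be generated by the orders of the first $t$ points on all $d$ axes. The two conditions are as follows.

**(A1)** The coordinates of $X_t$ are independent. This is automatic for $d=1$.

**(A2)** The vector $\boldsymbol l_t$ is $\mathcal F_t$-measurable. It may also depend on randomness independent of the points, on which we condition throughout.

*Remark 1:* Both conditions are used by Datta et al. Their Appendix A asserts (A1) as an unproved claim. Their Appendix B treats the weights entering round $t$ as constants given $\mathcal F_{t-1}$, which is also our only use of (A2). Their Section 3 nevertheless permits any law and an adversary who knows the order of all $T$ points. We return to that larger model in Section 6.

## 4 THE HEDGE-G ALGORITHM: REGRET ANALYSIS

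> **Algorithm 1** Hedge-G [Datta et al., 2025]
>
> Give $\mathbb B$ weight 1. In each round $t$, after seeing $X_t$:
> 1. Give each cell of $\mathcal B_t$ the weight of its parent.
> 2. Play $\boldsymbol p_t$ proportional to the weights.
> 3. Multiply the weight of each cell $i$ by $e^{-\eta l_t(i)}$.

Let $w_t(i)$, for $i\in\mathcal B_{t-1}$, be the weights entering round $t$, and let $W_t$ be their sum. Define

$$1+Y_t=\sum_{i\in\mathcal B_{t-1}}\frac{w_t(i)}{W_t}\,c_t(i)\in[1,2^d],\qquad M=\prod_{t=1}^T(1+Y_t).\tag{3}$$

Step 1 multiplies the total weight by $1+Y_t$. Step 3 multiplies it by

$$\sum_i p_t(i)e^{-\eta l_t(i)}\le e^{-\eta\langle\boldsymbol p_t,\boldsymbol l_t\rangle+\eta^2/8}.\tag{4}$$

The inequality is Hoeffding's lemma, which states that $\mathbb E[e^{-\eta Z}]\le e^{-\eta\mathbb E[Z]+\eta^2/8}$ for any random variable $Z\in[0,1]$ [Cesa-Bianchi and Lugosi, 2006].

The first result is deterministic. We state it for a range of rounds so that it also applies to AdaHedge-G.

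**Theorem 4.1.** *Suppose Hedge-G runs with rate $\eta$ in rounds $\tau,\dots,\sigma\le T$, starting from equal weights. Then for every $i\in\mathcal B_T$,*

$$\sum_{t=\tau}^{\sigma}\bigl(\langle\boldsymbol p_t,\boldsymbol l_t\rangle-l_t(i)\bigr)\le\frac{\eta T}{8}+\frac1\eta\Bigl[d\log(\tau+1)+\sum_{t=\tau+1}^{\sigma}\log(1+Y_t)\Bigr].\tag{5}$$

*In particular, a run over all $T$ rounds has $\hat R_T\le\eta T/8+(\log M)/\eta$.*

*Proof.* Scale the starting weights to 1, so that their total after step 1 of round $\tau$ is $(\tau+1)^d$. The weight of the ancestor of $i$ after round $\sigma$ is at most the total weight. By (3) and (4),

$$e^{-\eta\sum_{t=\tau}^\sigma l_t(i)}\le W_{\sigma+1}\le(\tau+1)^d\prod_{t=\tau+1}^\sigma(1+Y_t)\prod_{t=\tau}^\sigma e^{-\eta\langle\boldsymbol p_t,\boldsymbol l_t\rangle+\eta^2/8}.$$

Taking logarithms gives (5). For the last statement, take $\tau=1$ and $\sigma=T$, and note that $1+Y_1=2^d$. □

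The next lemma is the only probabilistic computation needed for the main theorem.

**Lemma 4.2.** *If (A1) holds and each weight vector $w_t$ is $\mathcal F_{t-1}$-measurable, then $\mathbb E[M]=(T+1)^d$.*

*Proof.* By (A1) and (2), given $\mathcal F_{t-1}$ the $d$ factors in (1) are independent, each with mean $1+1/t$. By (3), $1+Y_t$ is an average of the $c_t(i)$ with $\mathcal F_{t-1}$-measurable coefficients. Therefore

$$\mathbb E[1+Y_t\mid\mathcal F_{t-1}]=\Bigl(\frac{t+1}{t}\Bigr)^d.$$

Since $Y_1,\dots,Y_{t-1}$ are $\mathcal F_{t-1}$-measurable, successive conditioning gives $\mathbb E[M]=\prod_{t=1}^T\bigl(\frac{t+1}t\bigr)^d=(T+1)^d$. □

**Corollary 4.2.1.** *Assume (A1) and (A2), and let $\eta>0$ and $\delta\in(0,1)$. Hedge-G satisfies*

$$R_T\le\frac{\eta T}8+\frac{d\log(T+1)}\eta,$$

*and, with probability at least $1-\delta$,*

$$\hat R_T\le\frac{\eta T}8+\frac{d\log(T+1)+\log(1/\delta)}\eta.$$

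*For $\eta=\sqrt{8d\log(T+1)/T}$, this gives $R_T\le\sqrt{dT\log(T+1)/2}$, and $\hat R_T\le\sqrt{2dT\log(T+1)}$ with probability at least $1-(T+1)^{-2d}$.*

*Proof.* By (A2), Lemma 4.2 applies. Jensen's inequality gives $\mathbb E[\log M]\le d\log(T+1)$. Markov's inequality gives $M\le(T+1)^d/\delta$ with probability at least $1-\delta$. Substitute these into Theorem 4.1. □

*Remark 2:* These rates match the $\Omega(\sqrt{dT\log T})$ lower bound given by Datta et al. The corollary also recovers their two upper bounds for Hedge-G. Take their rate $\eta=\sqrt{2^{d+3}(\log T+1)/T^{1-\epsilon}}$, and note that $d\log(T+1)+\epsilon\log T\le2^dT^\epsilon(\log T+1)$. The regret is then at most $\sqrt{2^{d-1}T^{1+\epsilon}(\log T+1)}$, in expectation when $\epsilon=0$ and with probability at least $1-T^{-\epsilon}$ when $\epsilon>0$. Their Corollary 4.3.1 writes $d\log T$ for $\log T$ in the rate, which costs at most a factor $\sqrt d$ in either analysis.

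## 5 ADAHEDGE-G: REGRET ANALYSIS WITH ADAPTIVE LEARNING RATE

> **Algorithm 2** AdaHedge-G [Datta et al., 2025]
>
> Give $\mathbb B$ weight 1, and set $S=0$, $b=2^d$, and $\eta=\sqrt{8b/T}$. In each round $t$, after seeing $X_t$:
> 1. Compute $Y_t$ by (3) from the weights entering the round.
> 2. If $S+Y_t>b$, *restart*: make all weights equal, and set $S\leftarrow0$, $b\leftarrow2^db$, and $\eta\leftarrow\sqrt{8(b+d\log t)/T}$.
> 3. Set $S\leftarrow S+Y_t$ and play one round of Hedge-G with rate $\eta$.

The restarts divide the rounds into *segments*. The $k$th segment has *budget* $b=2^{kd}$, and its values of $Y_t$ sum to at most $b$. The regret is again controlled by $M$ alone.

**Theorem 5.1.** *Let $B=4^d\log M$. For all points and losses, AdaHedge-G satisfies*

$$\hat R_T\le\frac{2\log_2B}{d}\sqrt{T(B+d\log T)}.$$

*Proof.* Consider a segment with first round $\tau$ and budget $b$. We have $\log(1+Y_t)\le Y_t$ and $d\log(\tau+1)\le d\log\tau+b$. The bracket in (5) is thus at most $2(b+d\log\tau)=\eta^2T/4$. So the segment adds at most

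$$3\eta T/8\le2\sqrt{T(b+d\log T)}$$

to the regret against any expert.

Every budget that is used satisfies

$$b\le2^d\sum_{t=1}^TY_t\le4^d\sum_{t=1}^T\log(1+Y_t)=B.\tag{6}$$

The first inequality holds for the initial budget because $Y_1\ge1$. It holds for a later budget $b$ because the restart was triggered by $S+Y_t>b/2^d$. The second inequality follows from $\log(1+Y_t)\ge Y_t/(1+Y_t)\ge2^{-d}Y_t$.

By (6), there are at most $(\log_2B)/d$ segments. Adding their contributions proves the claim. □

We can now prove the main theorem.

**Theorem 5.2.** *Under (A1) and (A2), the following hold for AdaHedge-G in every dimension $d\ge1$.*

*(i) $R_T=O(\log(\log T)\sqrt{T\log T})$.*

*(ii) For every fixed $c>0$, $\hat R_T=O(\log(\log T)\sqrt{T\log T})$ with probability at least $1-T^{-c}$.*

*Proof.* By (A2), the state of the algorithm entering round $t$ is $\mathcal F_{t-1}$-measurable, so Lemma 4.2 applies. By Markov's inequality, $M\le T^c(T+1)^d$ with probability at least $1-T^{-c}$. On this event $B=O(\log T)$, and Theorem 5.1 gives (ii).

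For (i), take $c=1$. Since $\hat R_T\le T$, the complementary event adds at most 1 to the expectation. □

## 6 DEPENDENT COORDINATES AND ANTICIPATING LOSSES

We now drop (A1) and (A2). The claimed rates remain attainable after one change to Algorithm 1: in step 1, *divide* the weight of each parent equally among its children.

**Theorem 6.1.** *Let the coordinates be arbitrarily dependent, and let the losses depend arbitrarily on $X_1,\dots,X_T$. With $\eta=\sqrt{24d\log(T+1)/T}$, the modified algorithm has $R_T\le\sqrt{3dT\log(T+1)/2}$. Moreover, $\hat R_T\le\sqrt{6dT\log(T+1)}$ with probability at least $1-(T+1)^{-6}$.*

*Proof.* Give each whole axis the label $q=1$. When an interval with label $q$ is cut, give both parts the label $2q$. By (1), the final weight of $i=I_1\times\dots\times I_d$ is $e^{-\eta\sum_tl_t(i)}/\prod_rq(I_r)$. Step 1 now preserves the total weight, so (4) gives

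$$\sum_{t=1}^T\bigl(\langle\boldsymbol p_t,\boldsymbol l_t\rangle-l_t(i)\bigr)\le\frac{\eta T}8+\frac1\eta\log\prod_{r=1}^dq(I_r).$$

Let $Q_t^r$ be the sum of the labels on axis $r$ after $t$ cuts, and put $Q=\frac1d\sum_rQ_T^r$. The arithmetic-geometric mean inequality gives $\prod_rq(I_r)\le Q^d$. Thus, whatever the losses are,

$$\hat R_T\le\frac{\eta T}8+\frac d\eta\log Q.$$

Cutting an interval with label $q$ adds $3q$ to the sum. By (2), applied to axis $r$ alone, $\mathbb E[Q_t^r]=(1+3/t)\,\mathbb E[Q_{t-1}^r]$. Since $1+3/t\le(1+1/t)^3$, we obtain $\mathbb E[Q]\le(T+1)^3$.

Hence $\mathbb E[\log Q]\le3\log(T+1)$, and $\log Q\le9\log(T+1)$ with probability at least $1-(T+1)^{-6}$. Substituting $\eta$ proves both bounds. □

For the unmodified AdaHedge-G, the $O(\log T\sqrt{T\log T})$ sample-path bound of Datta et al. remains true without (A1).

**Proposition 6.2.** *Under (A2) alone, AdaHedge-G has $\hat R_T=O(\log(\log T)\sqrt T\log T)$ with probability at least $1-(d+1)/T$.*

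Their expected regret bounds, however, need (A1), and both parts of their main theorem need (A2).

**Proposition 6.3.** *Let the learner be AdaHedge-G, or Hedge-G with $\eta=\Theta(\sqrt{\log T/T})$, and let $T$ be large.*

*(i) For $d=1$, there are losses determined by the order of $X_1,\dots,X_T$ for which $R_T\ge T^{2/3}$, and $\hat R_T\ge T^{2/3}$ with probability $1-o(1)$.*

*(ii) For $d=2$, there are a law with uniform marginals and losses satisfying (A2) for which $R_T=\Omega(\sqrt T\log T)$.*

The two propositions are proved in Appendices A and B.

## 7 CONCLUDING REMARKS

The guarantees for Hedge-G and AdaHedge-G follow from the identity $\mathbb E[M]=(T+1)^d$. In the regret bound for Hedge-G, the product $M$ plays the role that the number of experts plays for Hedge, and its mean is exactly the final number of experts. An adaptive learning rate is therefore unnecessary for high-probability guarantees. When the coordinates are dependent or the losses anticipate the points, copying weights can fail, while dividing them retains the optimal order.

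## A PROOF OF PROPOSITION 6.2

Applying the marginal distribution functions almost surely preserves all orders. We may therefore assume that each coordinate is uniform on $[0,1]$.

Let $A_t$ be the event that every interval entering round $t$, on every axis, has length at most $g_t=6(\log T)/t$. The event $A_1$ is certain. For $t\ge2$, each of the $t$ spacings of $t-1$ uniform points exceeds $g_t$ with probability $\max(1-g_t,0)^{t-1}\le T^{-3}$. Hence $A=\bigcap_{t\le T}A_t$ has probability at least $1-d/T$.

The points $X_1,\dots,X_{t-1}$ determine both $A_t$ and $w_t$. Given these points, on $A_t$ each cell is cut with probability at most $dg_t$. The conditional mean of $1+Y_t$ is then at most $1+2^ddg_t$. Successive conditioning gives

$$\mathbb E[M\mathbf 1_A]\le\prod_{t=1}^T(1+2^ddg_t)=e^{O(\log^2T)}.$$

By Markov's inequality, $\log M=O(\log^2T)$ with probability at least $1-(d+1)/T$. Theorem 5.1 completes the proof. □

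## B PROOF OF PROPOSITION 6.3

Both parts use one adversary, which moves the learner's weight onto cells that are likely to be cut. Below, $c$ and $C$ are positive constants independent of $T$ that may change from line to line. Put $\Sigma=\sum_{t\le T}Y_t$, and let $K$ be the number of segments. A run of Hedge-G counts as one segment.

**Learning rates.** The adversary gives zero losses through round $t_0=\lceil T^{3/4}\rceil$. In these rounds the weights are equal, so $Y_t=(1+1/t)^d-1$ and

$$\tfrac34\log T\le\sum_{t\le t_0}Y_t\le C\log T.$$

Call a segment *late* if it contains a round $t\ge t_0$. The budgets of AdaHedge-G at least double, so a late segment has $2b\ge\frac34\log T$. Also $b\le2^d\Sigma$ by (6). Hence, for either learner and every late segment,

$$c\sqrt{\log T/T}\le\eta\le C\sqrt{\Sigma/T},\qquad K\le C\log\Sigma.\tag{7}$$

We can thus fix a deterministic integer $m=\Theta(\sqrt{T\log T})$ such that $\eta m\ge d\log(T+1)$ in all late segments.

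**The losses.** Divide the rounds after $t_0$ into blocks of length $3m$, with zero losses in any leftover rounds. Before each block, the adversary selects a current interval $J$ of the first axis, by a rule given below. A cell is *inside* if its first side is contained in $J$, and *outside* otherwise.

– In the first third of the block, outside cells lose 1 and inside cells lose 0.

– In the middle third, all cells lose 0.

– In the last third, inside cells lose 1 and outside cells lose 0.

If the learner restarts, all losses from that round to the end of the block are set to 0.

A block without a restart costs every expert exactly $m$. Consequently, the weights are equal at the start of each block, and the total losses of any two experts over a segment differ by at most $m$.

**A lower bound on the regret.** By Jensen's inequality, the left side of (4) is at least $e^{-\eta\langle\boldsymbol p_t,\boldsymbol l_t\rangle}$. Consider a late segment $\tau,\dots,\sigma$, with its starting weights scaled to 1, and any $i\in\mathcal B_T$. Since $(\tau+1)^d\ge1+Y_\tau$,

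$$\prod_{t=\tau}^\sigma(1+Y_t)e^{-\eta\langle\boldsymbol p_t,\boldsymbol l_t\rangle}\le W_{\sigma+1}\le(T+1)^de^{\eta m-\eta\sum_{t=\tau}^\sigma l_t(i)}.$$

The regret against $i$ in this segment is therefore at least $2^{-d}\eta^{-1}\sum_{t=\tau}^\sigma Y_t-2m$. The segments that are not late have zero regret and contribute at most $C\log T$ to $\Sigma$. Summing, and using (7) and $\Sigma\ge\frac34\log T$, we get

$$\hat R_T\ge c\sqrt{T/\Sigma}\,(\Sigma-C\log T)-2mK\ge c\sqrt{T\Sigma}-C\log\Sigma\,\sqrt{T\log T}.$$

Write $\Sigma=x\log T$. Then $\log\Sigma=\log\log T+\log x$, and $C\log x\le\frac c2\sqrt x+O(1)$. After adjusting the constants, we may thus replace $\log\Sigma$ by $\log\log T$.

Call a block *successful* if its interval $J$ is first cut during the middle third, and let $N$ be the number of such blocks. Consider a successful block with no restart, and let $t$ be the round of that cut. The inside cells form a fraction $1/t$ of $\mathcal B_{t-1}$, and each is $e^{\eta m}\ge T$ times as heavy as an outside cell. They carry at least half the weight and are all cut, so $Y_t\ge1/2$. It follows that $N\le2\Sigma+K\le C\Sigma$. On every sample path, therefore,

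$$\hat R_T\ge c\sqrt{TN}-C\log(\log T)\sqrt{T\log T}.\tag{8}$$

**Part (i).** The adversary chooses the interval $J$ that contains the first point of the middle third. The order of the points determines this choice.

The block can fail only if that point lands in one of the at most $2m$ intervals created during the first third. By (2), this has probability at most $2m/t_0=o(1)$. By Markov's inequality, at least half of the $\Theta(\sqrt{T/\log T})$ blocks are successful with probability $1-o(1)$. Now (8) gives regret $\Omega(T^{3/4}/(\log T)^{1/4})$, both with that probability and in expectation.

**Part (ii).** Let $V_t$ be uniform on $[0,1]$, let $\beta_t$ be an independent fair bit, and set

$$X_t=\bigl((\beta_t+V_t)/2,\;V_t\bigr).$$

Both marginals are uniform. Put $k=\lfloor\frac14\log_2T\rfloor$.

Consider the block that follows round $s$. List the first $s$ bits in increasing order of $V$. The result is a uniformly random word, so it lacks the pattern $01^k0$ with probability at most

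$$(1-2^{-k-2})^{\lfloor s/(k+2)\rfloor}\le e^{-T^{1/3}}.$$

If the pattern occurs, the two points with bit 0 in its first occurrence are adjacent on the first axis. Let $J$ be the interval between them. If it does not occur, let $J$ be the leftmost interval.

This choice is $\mathcal F_s$-measurable. To see this, list the points along the first axis. Their second coordinates have at most one descent. If there is a descent, it separates the bits 0 from the bits 1, so the orders reveal all the bits. If there is none, the pattern is absent. A restart in round $t$ is $\mathcal F_t$-measurable, so the losses satisfy (A2).

Condition on the bits and orders through round $s$, and suppose the pattern occurs. Its two end points bound a window of $k+1$ intervals on the second axis. A new point cuts $J$ exactly when it lands in this window and has bit 0. Until the window is first hit, round $t$ hits it with conditional probability $(k+1)/t$, by (2) and the independence of the bits. The block succeeds if the first hit comes in the middle third and has bit 0. Since $mk/t_0=o(1)$, this has probability

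$$(1+o(1))\,\frac{m(k+1)}{2s}\ge\frac{mk}{4s}.$$

Summed over the blocks, with $s=t_0,\,t_0+3m,\dots$, these lower bounds total at least $\frac k{12}\log\frac{T-3m}{t_0}=\Omega(\log^2T)$.

The number of blocks that succeed or lack the pattern thus stochastically dominates a sum of independent Bernoulli variables with total mean $\Omega(\log^2T)$. With probability $1-o(1)$, no block lacks the pattern. Chebyshev's inequality then gives $N=\Omega(\log^2T)$ with probability $1-o(1)$. Taking expectations in (8) yields $R_T=\Omega(\sqrt T\log T)$. □
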